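# On the Limits of Adaptivity and Client Re-Sampling in Federated Learning: Dimension Reduction and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated methods counter data heterogeneity with adaptive optimizers, with clusters of clients that gossip between server rounds, and with client re-sampling. We determine how much communication these devices can save on smooth non-convex problems. We first prove a dimension reduction theorem. A lower bound for linear-span algorithms, proved in any dimension and for any communication pattern, transfers to all randomized algorithms under arbitrarily small gradient noise. The new dimension is polynomial in the number of queries, their radius and the inverse noise level, however large the original dimension was. We then use this theorem to prove a square-root law. Suppose that $M$ of the $N$ clients can change cluster in each round, where $M$ is at most the cluster size and no cluster holds more than half of the clients. For small $\epsilon$, the optimal number of rounds is
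$$\frac{L\Delta/\epsilon^2}{1+\sqrt M+M\epsilon/\sigma_g}$$
up to a factor $O(\log^2N)$. The lower bound holds even if a scheduler that knows all the data chooses the clusters during the run.

## 1 Introduction

Federated learning (McMahan et al., 2017) trains a model across clients whose data differ. Wang & Chen (2024) address this heterogeneity by combining an adaptive server optimizer (Reddi et al., 2021) with gossip and client re-sampling. Their method AFGA has a clustered variant, CAFGA, whose clusters may be formed by location, by similarity or at random. If every cluster were a faithful miniature of the population, it could take many useful steps without the server. This raises a basic question: how many rounds can the best optimizer save with the best clusters, and how often must those clusters change?

Standard communication lower bounds do not answer this question. They distribute the data after the clusters are fixed, so regrouping the clients defeats them. A suitable hard instance must be fixed first and must discover the clusters from the algorithm's own iterates. The natural construction has a coordinate for every possible history, so its dimension is exponential. It also constrains only algorithms that stay in the span of their gradients, which coordinate-wise adaptive methods do not.

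We remove both obstacles with one general theorem and then answer the question. The paper makes three contributions.

- **Dimension reduction (Theorem 5.1).** Any family of smooth functions can be transplanted into polynomial dimension so that every algorithm behaves like a span algorithm on the original family. Smoothness constants, convexity and the communication pattern are preserved. No chain structure is assumed.
- **A trade-off between rounds and client movement (Theorem 4.5).** The bound holds in polynomial dimension for all randomized algorithms, with unrestricted iterates and adaptive, data-aware clustering.
- **The square-root law (Corollary 4.6).** Random re-sampling attains this trade-off up to logarithms. The speedup is governed by the number of clients moved, and a large cluster gives at most a polylogarithmic speedup by itself.

## 2 Related Work

**Clustering and sampling.** Random grouping reduces the dissimilarity between clusters at each fixed point (Wang et al., 2022), and Bellet et al. (2021) build representative cliques from the clients' label distributions. Costantini et al. (2023) combine gossip with server sampling. Jiang et al. (2025) assign different costs to different ways of selecting clients. Patel et al. (2022) prove round lower bounds for a worst-case assignment of functions to machines. We know of no published lower bound in terms of the number of clients moved.

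**Lower bounds for randomized algorithms.** The usual technique randomly rotates a robust zero-chain (Carmon et al., 2020; Arjevani et al., 2023). Chewi et al. (2023) reduce matrix-vector algorithms to block Krylov methods. These techniques require special structure, and they do not lower the dimension of the instance. Fang et al. (2018) and Peng et al. (2026) prove the $\sqrt N$ query bound for finite sums, the latter under individual smoothness. We borrow the idea of spreading one step over many clients at a square-root cost in smoothness.

**Other borrowed ideas.** Objectives that learn a sample from the iterates appear in Amir et al. (2021) and Livni (2024), and are related to attacks in adaptive data analysis (Hardt & Ullman, 2014). Our extension step is an approximate form of smooth interpolation (Wells, 1973; Taylor et al., 2017), using the convex-envelope formula of Azagra et al. (2018). The rare correction in our oracle follows Arjevani et al. (2023). We also use random projections (Johnson & Lindenstrauss, 1984), expert tracking (Herbster & Warmuth, 1998), and the phase argument for paging (Sleator & Tarjan, 1985).

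## 3 Proposed Method

### 3.1 Preliminaries

The goal is to find $x\in\mathbb R^d$ with $\|\nabla f(x)\|\le\epsilon$, where $f=\frac1N\sum_{i=1}^Nf_i$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $C,c$ denote positive universal constants.

**Algorithms.** We use an adaptive version of the graph oracle model (Woodworth et al., 2018). An algorithm makes $Q$ stochastic gradient queries. Before query $q$, a *scheduler* broadcasts a message of at most $A$ bits. The message names a client $i_q$ and a set $D_q\subseteq\{1,\dots,q-1\}$ of available answers, where $p\in D_q$ implies $D_p\subseteq D_q$. Any remaining bits are free advice. The sequence $(i_q,D_q)$ is the *pattern*.

The query point $x_q$ is any measurable function of a shared random seed, the messages so far, and the answers indexed by $D_q$. The scheduler may inspect the instance, the seed and the entire past. The output is treated as a final query that sees all answers.

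**Rounds and cohorts.** The other queries are divided into $R$ consecutive rounds. In round $r$ the scheduler chooses cohorts $\mathcal V_1^r,\dots,\mathcal V_N^r\subseteq[N]$, each of size at most $n\le N/2$. Cohorts may be empty or may overlap. For each query $q$ of round $r$, the client $i_q$ and the clients of all round-$r$ queries in $D_q$ must lie in one cohort. Thus communication inside a cohort is free, and the server may share everything between rounds. The number of *admissions* is
$$\mathcal M=\sum_{r,\kappa}|\mathcal V_\kappa^r\setminus\mathcal V_\kappa^{r-1}|,\qquad \mathcal V_\kappa^0=\emptyset .$$
An algorithm *moves $M$ clients per round* if its first cohorts form a partition and every later round has at most $M$ admissions.

### 3.2 Recursive Gradients on a Re-Sampled Cluster

The upper bound runs the SARAH/SPIDER recursion (Nguyen et al., 2017; Fang et al., 2018) inside one cluster of size $n$. With the constants of Section 4, put $T=L\Delta/\epsilon^2$ and $Z=\sigma_g^2/\epsilon^2$. Let $\widetilde\nabla f_i$ denote the mean of $1+\lceil100\sigma^2/\epsilon^2\rceil$ fresh stochastic gradients. Clients are drawn independently and uniformly.

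---
**Algorithm 1**

**Input:** $x_0=0$, epoch length $a$, anchor rule

1. **for** $t=0,\dots,\lceil40T\rceil-1$ **do**
2. &emsp;**if** $a$ divides $t$, let $g_t$ be the mean of $\widetilde\nabla f_i(x_t)$ over all clients (*full anchor*) or over $a^2$ drawn clients (*sampled anchor*)
3. &emsp;**else** draw $a$ clients and set $g_t=g_{t-1}+\frac1a\sum_i[\widetilde\nabla f_i(x_t)-\widetilde\nabla f_i(x_{t-1})]$
4. &emsp;$x_{t+1}=x_t-g_t/(2L)$
5. **return** $x_t$ for a uniformly random $t<\lceil40T\rceil$
---

**Client re-sampling.** Let $k=\lfloor\min\{M,n\}/2\rfloor$. Before a round, the server makes the next $k$ draws and swaps those clients into the working cluster. This takes at most $2k$ admissions. If $k\ge2\lceil4\sqrt Z\rceil^2$, we use the sampled anchor with $a=\lceil4\sqrt Z\rceil$. Otherwise we use the full anchor, which takes its own round, with $a=\max\{1,\lfloor\sqrt k\rfloor\}$.

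## 4 Convergence Analysis

**Assumption 4.1.** Every $f_i$ is $L$-smooth, and $f(0)-\inf f\le\Delta$.

**Assumption 4.2.** Stochastic gradients are unbiased, use fresh randomness, and have variance at most $\sigma^2$.

**Assumption 4.3.** For all $x$, $\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_g^2$.

Write $M_*=1+\min\{M,n\}$ and $s_*=\sqrt{M_*}+M_*/\sqrt Z$.

**Theorem 4.4** (Upper bound). *Under Assumptions 4.1–4.3 with $Z\ge1$, Algorithm 1 moves $M$ clients per round, uses $O(1+T/s_*)$ rounds, and succeeds with probability at least $4/5$.*

**Theorem 4.5** (Lower bound). *There is a universal $c_0>0$ with the following property. Let $\sigma>0$, and let $b$ be an integer with $1\le b\le c_0\min\{N,Z,T/\log N\}$. For all $Q$ and $A$ there is a distribution over instances satisfying Assumptions 4.1–4.3, in dimension polynomial in $Q,A,T$ and $1+\epsilon/\sigma$, on which every algorithm and scheduler obeying*
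$$R\log N+\frac{\min\{\mathcal M,nR\}}{b}\le\frac{c_0T}{\sqrt b\,\log N}\tag{1}$$
*fail with probability at least $9/10$.*

Let $R_*$ be the fewest rounds in which an algorithm moving $M$ clients per round succeeds with probability $2/3$ on all instances. Its budgets $Q$ and $A$ may be arbitrary but must not depend on the dimension.

**Corollary 4.6** (Square-root law). *If $\sigma>0$, $N\ge C$, $Z\ge C$ and $T\ge CN\log N$, then*
$$\frac{c\,T}{s_*\log^2N}\le R_*\le\frac{C\,T}{s_*}.$$

*Remark* 4.7. When $M\le\min\{n,Z\}$, saving a factor $s$ in rounds requires moving about $s^2$ clients per round. Choosing those clients with full knowledge of the data improves on uniform sampling by at most logarithmic factors.

*Remark* 4.8. The re-sampling in CAFGA changes who computes inside fixed clusters, so $\mathcal M=N$. Taking $b=1$ shows that CAFGA with two or more equal clusters needs $\Omega(T/\log^2N)$ rounds in the regime of Corollary 4.6, whatever its clustering rule and server optimizer.

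For AFGA with $\mathcal I$ local steps, the cohorts are the radius-$\mathcal I$ balls of the gossip graph. If each has at most $N/2$ clients, the same bound holds for $T\ge CN^2\log N$. Our instances also have bounded stochastic gradients, as Wang & Chen (2024) assume.

## 5 Dimension Reduction: From Span Algorithms to All Algorithms

Let $\phi_1,\dots,\phi_J$ be functions on a finite-dimensional Euclidean space $\mathcal H$. A *span run* with pattern $(j_q,D_q)$ is a sequence satisfying
$$y_q\in\operatorname{span}\{\nabla\phi_{j_p}(y_p):p\in D_q\}.$$
A *span algorithm* uses exact gradients and produces span runs.

**Theorem 5.1** (Dimension reduction). *Let $\phi_j$ be $L_j$-smooth, and fix $Q$, $A$, $\rho\ge1$ and $\delta\in(0,1)$. There is a dimension $d$, independent of $\dim\mathcal H$ and polynomial in*
$$Q,\quad A,\quad\log J,\quad\rho,\quad1/\delta,\quad\max_j\big(L_j+1/L_j+\|\nabla\phi_j(0)\|\big),$$
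*and there are random functions $f_j:\mathbb R^d\to\mathbb R$ with stochastic gradient oracles, such that the following hold.*

*(i) Each $f_j$ is $L_j$-smooth, and it is convex if $\phi_j$ is. Moreover,*
$$\inf\phi_j-\delta\le f_j\le\sup\phi_j,\qquad f_j(0)\le\phi_j(0),\qquad\|\nabla f_j(0)\|\le\|\nabla\phi_j(0)\|+\delta .$$
*The oracles are unbiased, and their errors always have norm at most $\delta$.*

*(ii) Take any scheduler and any algorithm whose $Q$ queries lie in the ball of radius $\rho$. With probability at least $1-\delta$ there is a span run $(y_q)$ with the same pattern such that, for all $q,j,k$, the numbers*
$$f_j(x_q),\qquad\langle\nabla f_j(x_q),\nabla f_k(x_q)\rangle,\qquad\langle\nabla f_j(x_q),x_q\rangle$$
*are within $\delta$ of the corresponding numbers for $\phi_j,\phi_k$ at $y_q$.*

The theorem can also be read as a way of converting algorithms.

**Corollary 5.2.** *Fix $G>0$. There is a dimension $d$, polynomial in $Q,A,\log N,\rho,1/\delta,L,1/L,G$, with the following property. Suppose an algorithm on $\mathbb R^d$ schedules its own $Q$ queries in the ball of radius $\rho$. Suppose it attains $\|\nabla f\|^2\le\epsilon^2$ with probability at least $p$ whenever the clients are $3L$-smooth, the initial gap is at most $\Delta+\delta$, and the noise is at most $\delta$.*

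*Then a randomized span algorithm obeying the same constraints on its pattern attains squared gradient norm at most $\epsilon^2+\delta$ with probability at least $p-\delta$. It does so in every dimension, whenever the clients are $L$-smooth, their gradients at $0$ have norm at most $G$, and the gap is at most $\Delta$.*

*Remark* 5.3. Under these Euclidean assumptions, coordinate-wise adaptivity, quantization and other nonlinear operations therefore cannot evade a span lower bound once the dimension is polynomially large. This remains true when that lower bound uses exponentially many coordinates.

## 6 Conclusions and Future Works

Span lower bounds in any dimension transfer to all noisy first-order algorithms in polynomial dimension. For clustered federated learning, this yields the optimal round complexity up to logarithms as a function of the number of clients moved.

Several limitations remain. The reduction needs nonzero noise, and its polynomial has large degree. With exact gradients, our argument proves (1) only for span algorithms. We also leave open the $\log^2N$ gap and the effect of limited computation inside a cluster.

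## A Proof of Theorem 4.4 and Corollary 4.6

*Proof of Theorem 4.4.* Let $e_t=g_t-\nabla f(x_t)$. Smoothness gives
$$f(x_{t+1})\le f(x_t)-\tfrac1{4L}\|\nabla f(x_t)\|^2-\tfrac1{8L}\|g_t\|^2+\tfrac1{4L}\|e_t\|^2 .$$
Within an epoch, $e_t$ is a martingale. Sampling the anchor contributes variance at most $\epsilon^2/16$, and gradient noise contributes at most $3\epsilon^2/100$ in total. Sampling at step $t$ adds at most $\mathbb E\|g_{t-1}\|^2/(4a)$. Hence, over $T'=\lceil40T\rceil$ steps,
$$\sum_t\mathbb E\|e_t\|^2\le T'\epsilon^2/10+\tfrac14\sum_t\mathbb E\|g_t\|^2 .$$
The average of $\mathbb E\|\nabla f(x_t)\|^2$ is therefore at most $4L\Delta/T'+\epsilon^2/10\le\epsilon^2/5$. Markov's inequality gives the success probability.

With the sampled anchor, a round accommodates $a\lfloor k/(2a^2)\rfloor\ge k/(4a)$ steps, and $k\ge32Z$. With the full anchor, two rounds accommodate $a$ steps, and $k<50Z$. Both cases give $\Omega(s_*)$ steps per round. ∎

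*Proof of Corollary 4.6.* The upper bound is Theorem 4.4. For the lower bound, take $b=\max\{1,\lfloor c_0\min\{M_*,Z\}\rfloor\}$ in Theorem 4.5. A successful algorithm must violate (1), and $\min\{\mathcal M,nR\}\le N+M_*R$. Since $T\ge CN\log N$, the term $N/b$ is at most half of the right side of (1). Thus
$$R\big(\sqrt b\log N+M_*/\sqrt b\big)\ge cT/\log N.$$
The bracket is $O(s_*\log N)$. ∎

## B Proof of Theorem 5.1 and Corollary 5.2

Notation in this appendix is local. Let $B$ be the maximum of $100$, $Q$, $1/\delta$, $3\rho$, and all $L_j$, $1/L_j$ and $\|\nabla\phi_j(0)\|+3\rho L_j$. Put
$$\eta=B^{-6},\qquad\gamma=B^{-16},\qquad h=B^{-20},\qquad\xi=B^{-30}.$$

### B.1 Compressing all short computations

We define *symbols* recursively. A symbol is a pair $s=(j,c)$. Here $j\in[J]$, and $c$ is a finitely supported map from previously defined symbols to $h\mathbb Z\cap[-B^8,B^8]$. We require that $y_s=\sum_{s'}c_{s'}g_{s'}$ have norm at most $3\rho$, and we set $g_s=\nabla\phi_j(y_s)$. The recursion starts with $c=0$.

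The *size* of $s$ is the number of distinct symbols in its recursive definition, including $s$. Let $\mathcal S$ be the set of symbols of size at most $Q$. Each is described by at most $Q$ indices and $Q^2$ coefficients, so $\log|\mathcal S|=O(Q^2\log(BJ))$. If $(j,c)\in\mathcal S$, then $(k,c)\in\mathcal S$ for all $k$.

In $\mathcal H\oplus\mathbb R^{\mathcal S}$, give every gradient a private tag by setting $\hat g_s=g_s+\eta e_s$. Let $\mathcal D=\{y_s,g_s,e_s:s\in\mathcal S\}$. All its vectors have norm at most $B$. Let $\Gamma:\mathcal H\oplus\mathbb R^{\mathcal S}\to\mathbb R^d$ have independent $N(0,1/d)$ entries, where
$$d=\lceil CB^{64}(\log|\mathcal D|+QA+\log B)\rceil .$$
By Gaussian concentration and a union bound, with probability at least $1-\delta/4$,
$$|\langle\Gamma v,\Gamma v'\rangle-\langle v,v'\rangle|\le\xi\qquad(v,v'\in\mathcal D).\tag{2}$$
If (2) fails, take $f_j\equiv\phi_j(0)$ with exact oracles. In B.2 and B.3 we assume (2).

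### B.2 Constructing the functions

Say that $x\in\mathbb R^d$ *represents* $y\in\{y_s\}$ if
$$|\langle\Gamma v,x\rangle-\langle v,y\rangle|\le\gamma\qquad(v\in\mathcal D\cap\mathcal H).$$
In particular, $0$ represents $0$. If $x,x'$ represent $y,y'$, then
$$\|y-y'\|^2\le\langle\Gamma(y-y'),x-x'\rangle+4\gamma\le\tfrac12(\|y-y'\|^2+4\xi)+\tfrac12\|x-x'\|^2+4\gamma .$$
Hence $\|y-y'\|^2\le\|x-x'\|^2+12\gamma$.

Fix $j$ and drop it from the notation. Put $\lambda=0$ if $\phi$ is convex and $\lambda=L$ otherwise. For each pair in which $x$ represents $y$, let $p=\Gamma\nabla\phi(y)$ and define
$$\overline q_{x,y}(z)=\phi(y)+\langle p,z-x\rangle+\tfrac L2\|z-x\|^2,\qquad
\underline q_{x,y}(z)=\phi(y)+\langle p,z-x\rangle-\tfrac\lambda2\|z-x\|^2 .$$
For two such pairs, $\min_z(\overline q_{x,y}-\underline q_{x',y'})$ equals
$$\phi(y)-\phi(y')-\langle p',x-x'\rangle+\frac{\lambda L\|x-x'\|^2-\|p-p'\|^2-2\lambda\langle p-p',x-x'\rangle}{2(L+\lambda)} .$$
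The same expression in $\mathcal H$, formed from $y,y'$ and their true gradients, is nonnegative because $\phi$ lies between the two quadratics there. Comparing the expressions term by term gives
$$\underline q_{x',y'}-\gamma'\le\overline q_{x,y},\qquad\gamma'=6B\gamma .$$

Next, $\phi(y)-\|\nabla\phi(y)\|^2/(2L)\ge\inf\phi$, so $\overline q_{x,y}\ge\inf\phi-\gamma'$. Similarly $\underline q_{x,y}-\gamma'\le\sup\phi$. For convex $\phi$ this last inequality is immediate, since $\phi$ is either constant or unbounded above. Define
$$u=\min\Big\{\sup\phi,\ \inf_{x,y}\overline q_{x,y}\Big\},\qquad
f=\operatorname{conv}\big(u+\tfrac\lambda2\|\cdot\|^2\big)-\tfrac\lambda2\|\cdot\|^2 ,$$
where conv denotes the convex envelope. Each $\underline q_{x,y}+\frac\lambda2\|\cdot\|^2$ is affine. Therefore
$$\underline q_{x,y}-\gamma'\le f\le\overline q_{x,y},\qquad\inf\phi-\gamma'\le f\le\sup\phi .$$

The function $v=u+\frac\lambda2\|\cdot\|^2$ satisfies
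$$v(z+w)+v(z-w)\le2v(z)+(L+\lambda)\|w\|^2,$$
since it is an infimum of functions that do. Translating convex combinations by $\pm w$ shows that $\operatorname{conv}v$ satisfies the same inequality. Thus $\operatorname{conv}v$ is convex and $(L+\lambda)$-smooth. It follows that $f$ is $L$-smooth, and that it is convex when $\lambda=0$.

If $x$ represents $y$, smoothness and the two quadratic bounds give $\langle\nabla f(x)-p,w\rangle\le\gamma'+L\|w\|^2$ for all $w$. Consequently
$$\phi(y)-\gamma'\le f(x)\le\phi(y),\qquad\|\nabla f(x)-\Gamma\nabla\phi(y)\|\le2\sqrt{L\gamma'}\le5B^{-7}.\tag{3}$$
This proves the claims about the functions in (i). The construction is semialgebraic in $\Gamma$ and hence measurable.

### B.3 Constructing the oracles

On a query $(j,x)$, draw $\theta$ uniformly from $[1/4,3/4]$ and compute
$$t_s=\frac{\langle\Gamma e_s,x\rangle}{\eta h},\qquad c_s=h\lfloor t_s+\theta\rfloor\qquad(s\in\mathcal S).$$
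Suppose that $(j,c)\in\mathcal S$ and that $v=\Gamma\hat g_{(j,c)}$ is within $B^{-5}$ of $\nabla f_j(x)$. Then return $v$ with probability $1-B^{-3}$, and otherwise return the *correction* $v+B^3(\nabla f_j(x)-v)$. In all other cases return $\nabla f_j(x)$. This oracle is unbiased, and its error is at most $B^{-2}\le\delta$.

### B.4 Coupling with a span run

**The ideal run.** Fix the seed, the numbers $\theta_1,\dots,\theta_Q$, and a sequence of messages. We define an ideal run whose answer to query $q$ is $\Gamma\hat g_{s_q}$ for a symbol $s_q$.

Compute $x_q$ from the ideal answers indexed by $D_q$. Let $S_q=\{s_p:p\in D_q\}$, and let $E_q$ be the span of the linearly independent vectors $\hat g_s$, $s\in S_q$. Write
$$\hat y_q=\operatorname{Proj}_{E_q}\Gamma^\top x_q=\sum_{s\in S_q}c_s^*\hat g_s,$$
with $c_s^*=0$ outside $S_q$. Set $c_s=h\lfloor c_s^*/h+\theta_q\rfloor$ and $s_q=(j_q,c)$. If this pair is not a symbol, use $(j_q,0)$. In either case $s_q$ has size at most $q$.

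The equations $\langle\hat y_q,\hat g_s\rangle=\langle x_q,\Gamma\hat g_s\rangle$ for $s\in S_q$ show that $s_q$ depends on $\Gamma$ only through the answers in $D_q$. Because $D_p\subseteq D_q$ for $p\in D_q$, those answers arise by applying $\Gamma$ to vectors chosen from earlier answers in $D_q$.

Expose them in order. Gaussian independence on orthogonal subspaces shows that, conditionally on them, $\Gamma$ restricted to $E_q^\perp$ retains its original law. For $v\in\mathcal D$, the difference
$$\langle\Gamma v,x_q\rangle-\langle v,\hat y_q\rangle=\langle\Gamma\operatorname{Proj}_{E_q^\perp}v,x_q\rangle$$
is therefore conditionally a centered Gaussian of variance at most $B^4/d$. With probability at least $1-\delta/4$,
$$|\langle\Gamma v,x_q\rangle-\langle v,\hat y_q\rangle|\le\xi\tag{4}$$
for all $q$, all $v\in\mathcal D$, and all $2^{O(QA)}$ message sequences simultaneously.

**Ideal queries represent span points.** Assume (2) and (4). Taking $v=e_s$ gives
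$$|t_s-c_s^*/h|\le B^{-4},\qquad|c_s^*|\le B^7.\tag{5}$$
By (2), $\|\Gamma\hat y_q\|^2\le\|\hat y_q\|^2+1$. Together with $\|\hat y_q\|^2=\langle\Gamma\hat y_q,x_q\rangle$, this yields $\|\hat y_q\|\le2\rho$.

Rounding changes the $\mathcal H$-component of $\hat y_q$ by at most $QhB\le B^{-18}$. Thus $(j_q,c)$ is a symbol, and (4) shows that $x_q$ represents $y_q:=y_{s_q}$. The points $y_q$ form a span run. The estimates in (ii) follow from (2), (3) and the definition of representation.

**The actual run agrees with an ideal run.** Call an actual query *unlucky* if the correction is returned, or if both of the following hold:

- at most $Q$ symbols have $|t_s|\ge1/8$;
- some $t_s+\theta_q$ is within $B^{-4}$ of an integer.

Symbols with $|t_s|<1/8$ cannot cause the second event. Given the past, a query is therefore unlucky with probability at most $B^{-3}+4QB^{-4}$. With probability at least $1-\delta/4$, no query is unlucky.

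On these three events, induct on $q$ along the realized message sequence. The actual and ideal query points coincide. By (5), only symbols in $S_q$ have $|t_s|\ge1/8$, so the two roundings coincide as well. By (3),
$$\|\Gamma\hat g_{s_q}-\nabla f_{j_q}(x_q)\|\le5B^{-7}+2\eta\le B^{-5}.$$
The oracle therefore returns the ideal answer. This proves Theorem 5.1. ∎

*Proof of Corollary 5.2.* Apply the construction to the clients $\phi_1,\dots,\phi_N$ and their mean $\phi_0$. Before defining the oracles, replace $f_i$ by $f_i+f_0-\frac1N\sum_{k=1}^Nf_k$. These functions are $3L$-smooth, and their mean $f_0$ has gap at most $\Delta+\delta$. The gradient error in (3) at most triples, so the coupling still applies.

Assign independent Gaussian tags in advance to all formal symbols, ignoring the norm restriction. The ideal run, with messages generated by the algorithm itself, can then be executed using only exact gradients and shared randomness. It is the required span algorithm. ∎

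## C Proof of Theorem 4.5

We build a chain of $m$ steps. Each step requires at least $b/2$ designated clients, records which ones were used, and consumes only $O(\sqrt b\log N)$ of the normalized objective gap. Let $w=\lfloor N/(7b)\rfloor$, so that $w\ge N/(14b)$. Choose an integer $\ell\ge1$ with $w\le4^\ell\le4w$.

### C.1 Histories, tokens and owners

A *step* is a pair $(\tau,\pm)$, where $\tau\in\{0,\dots,w\}^b$ has at least $b/2$ nonzero entries. A *history* is a sequence of at most $m$ steps. A *token* is a triple $(h,j,k)$ with $|h|<m$, $j\in[b]$ and $k\in[w]$. The step $(\tau,\pm)$ after $h$ *uses* the tokens $(h,j,\tau_j)$ with $\tau_j\ne0$.

We assign the $bw$ tokens at each history to distinct clients, their *owners*, by induction on the length of the history. Let $B_t$ be the set of owners of the tokens used at step $t$. Then $|B_t|\ge b/2$.

A *guess* is a sequence $e\in\{0,\dots,N\}^m$. It names the cohort responsible for each step, with $0$ meaning none. Its prior $\pi(e)$ is given by the following Markov chain:

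- The first entry is $0$.
- After $0$, the next entry is uniform on $\{0,\dots,N\}$.
- A nonzero entry repeats with probability $63/64$ and is otherwise followed by $0$.

Each guess keeps an initially empty cache for every cohort. If $e_t=\kappa\ne0$, let $\mathcal C_t(e)$ be the current cache of $\kappa$. Then add $B_t$ to that cache, and empty it if its size exceeds $3N/4$. If $e_t=0$, let $\mathcal C_t(e)=\emptyset$. Define the loss
$$\lambda_t(e)=|B_t\setminus\mathcal C_t(e)|/|B_t|.$$

Given a history of length $t-1$, weight each guess by $\pi(e)\exp(-\sum_{s<t}\lambda_s(e))$. Let $p_i$ be the weighted fraction of guesses with $i\in\mathcal C_t(e)$. Since $\sum_ip_i\le3N/4$, at least $N/7$ clients have $p_i\le7/8$. Choose the $bw$ owners among them.

Whatever step follows, its weighted mean loss is at least $1/8$. Since $\exp(-x)\le1-x/2$ on $[0,1]$, the total weight is multiplied by at most $15/16$. Thus every history of length $m$ and every guess satisfy
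$$\sum_t\lambda_t(e)\ge m/16-\ln(1/\pi(e)).\tag{6}$$

### C.2 The functions

Let $\operatorname{sat}(v)=v/\sqrt{1+\|v\|^2}$. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

**Chains.** Consider blocks $v_1,\dots,v_p$ with closed convex cones $K_t$ that are *acute*, meaning that any two vectors in $K_t$ have nonnegative inner product. Write $v_t^+=\operatorname{Proj}_{K_t}v_t$ and $v_t^-=v_t-v_t^+$. For a scale $\Lambda\ge1$, let $\psi(r)=\min\{r,1,(4\Lambda-r)_+\}$ and $\Psi(r)=\int_0^r\psi$. Define
$$F(v)=\sum_t\Big[\tfrac12\|v_t^-\|^2-\Psi(\|v_t^+\|)\Big],\qquad
\Theta_t(v)=\Big[1-\chi\Big(\frac{\|v_{t-1}\|}\Lambda\Big)\Big]\chi\Big(\frac{2\|v_{\ge t}\|}\Lambda\Big).$$
The first factor of $\Theta_1$ is omitted.

**Registers.** A register turns strongly correlated client gradients into orthogonal records of the clients' identities. In $\mathbb R^w$, let $\mu=\mathbf 1/\sqrt w$ and $S=I+\mu\mu^\top$. A register has blocks $u_0,\dots,u_\ell\in\mathbb R^w$. Block $s$ has generators $g_{s,k}=S^{\ell-s}e_k$, and $K_s$ is the cone they generate.

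The Gram matrix of these generators is $I+c_s\mathbf1\mathbf1^\top$ with $c_s\ge0$, so $K_s$ is acute. Also $\|g_{0,k}\|^2\le5$, and $\bar g=\frac1w\sum_kg_{0,k}$ has norm in $[1,2]$. Let $F^{\rm in},\Theta^{\rm in}_s$ be the chain on $u_1,\dots,u_\ell$ with scale $1$. Define
$$J_s(u)=\tfrac12\Big\|\operatorname{Proj}_{K_{s-1}}\Big(\operatorname{sat}(u_{s-1})+\tfrac18S^{-1}u_s-\tfrac14\mu\Big)\Big\|^2,$$
$$P(u)=\tfrac12\|u_0\|^2+F^{\rm in}(u)-\alpha\sum_{s=1}^\ell\Theta^{\rm in}_s(u)J_s(u).$$
Split $P=P_2+P_0$, where $P_2=\frac12\|u_0\|^2+\frac12\sum_{s\ge1}\|u_s^-\|^2$.

**Combining $b$ registers.** For registers $u=(u^1,\dots,u^b)$, let $\nu_j=(1,u^j_\ell)/\|(1,u_\ell^j)\|$, with coordinates indexed by $0,\dots,w$. Define a vector indexed by steps,
$$V(u)_{(\tau,\pm)}=\pm\prod_j\nu_j(\tau_j).$$
For $y>0$ put
$$W(y,x,z)=y^2\Big[\frac1{\sqrt b}\sum_jP_0(x_j/y)-\big\langle\operatorname{sat}(z/y),V(x/y)\big\rangle\Big],$$
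and put $W=0$ for $y\le0$.

**The instance.** The variables are $Y=(Y_1,\dots,Y_m)$ and $X$. The block $Y_t$ has one coordinate per history of length $t$. The vector $X$ contains $b$ registers $x_h=(x_{h,1},\dots,x_{h,b})$ for every history with $|h|<m$. Let $F,\Theta_t$ be the chain on $Y$ with nonnegative orthants and scale $\Lambda=C_1\sqrt b\,\ell$.

For $|h|=t-1$, let $y_h=Y_{t-1,h}/\|Y_{t-1}\|$, with $y_\emptyset=1$. This is defined wherever $\Theta_t\ne0$. Let $z_h$ be the part of $Y_t$ indexed by the children of $h$. Let $X_t^0$ collect block $0$ of all registers at histories of length $t-1$. Define
$$\phi_0=F(Y)+\beta\Big[\frac1{\sqrt b}\sum_{h,j}P_2(x_{h,j})+\sum_t\Theta_t(Y)\sum_{|h|=t-1}W(y_h,x_h,z_h)\Big],$$
$$\phi_i=-\frac{\beta N}{w\sqrt b}\sum_t\Theta_t(Y)\,\chi\Big(\frac{\|X_t^0\|}{\Lambda}\Big)\sum_{\substack{(h,j,k)\text{ owned by }i\\|h|=t-1}}y_h\langle g_{0,k},x_{h,j,0}\rangle .$$
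Client $i$ holds $\phi_0+\phi_i$, and $\phi$ denotes the average of these objectives. The universal constants are chosen in Appendix D in this order: $\alpha$ small, $C_1$ large, $\beta$ small.

### C.3 Bounding span runs

A history is *reachable* from a token set $\mathcal K$ if all tokens used by its steps belong to $\mathcal K$. Call $\mathcal K$ *closed* if each of its tokens sits at a reachable history. Let $E(\mathcal K)$ be the span of the following vectors:

- the $Y$-coordinate vectors of reachable histories;
- for each $(h,j,k)\in\mathcal K$ and each $s$, the vector $g_{s,k}$ in block $s$ of register $x_{h,j}$.

For a span run, put $\mathcal K_q^-=\bigcup_{p\in D_q}\mathcal K_p$. Query $q$ *creates* the tokens owned by $i_q$ at histories reachable from $\mathcal K_q^-$. Adding them to $\mathcal K_q^-$ gives $\mathcal K_q$. All these sets are closed. By Lemma D.4 and induction, query $q$ lies in $E(\mathcal K_q^-)$.

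Suppose the output satisfies $\|\nabla\phi\|\le\beta^2$. By Lemma D.5, some history $h_m$ of length $m$ is reachable from the tokens created in the $R$ rounds. Let $h_t$ be its prefixes. Let $r_t$ be the first round after which $h_t$ is reachable from all tokens created so far.

Fix a round $r$ that occurs among the $r_t$, and let $[t_0,t_1]$ be the interval on which $r_t=r$. Suppose $t_1\ge t_0+2$. Some query $q$ of round $r$ creates a token at $h_{t_1-1}$, so that history is reachable from $\mathcal K_q^-$. The tokens used at steps $t_0<t<t_1$ cannot have been created before round $r$. They were therefore created by round-$r$ queries in $D_q$, and their owners lie in a single cohort $\mathcal V_\kappa^r$.

For each such interval, set $e_t=\kappa$ for $t_0<t<t_1$. Set all remaining entries to $0$. This guess has at most $2R$ zeros, so
$$\ln(1/\pi(e))\le m/63+2R\ln(64(N+1)).$$
We now bound the number of misses, $U=\sum_{e_t\ne0}|B_t\setminus\mathcal C_t(e)|$, in two ways.

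- **$U\le4\mathcal M$.** Split the steps of a cohort into phases ending when its cache is emptied. A completed phase has $u>3N/4$ distinct misses. At most $N/2$ of these clients were present in the phase's first round, so at least $u/3$ were admitted in its later rounds. Different phases are charged to disjoint sets of rounds. The unfinished phase has no more misses than the cohort has admissions.
- **$U\le2nR$.** The labelled steps of one round use at most $n\le N/2$ distinct clients. The cache is emptied at most once during them, so each client misses at most twice.

Since $\sum_t\lambda_t(e)\le2R+2U/b$, inequality (6) gives
$$R\log N+\min\{\mathcal M,nR\}/b\ge c\,m.\tag{7}$$

### C.4 Passing to all algorithms

By Lemma D.3(c), there is a constant $C_2\ge1$ such that $\langle\nabla\phi(v),v\rangle\ge1-C_2\Lambda m$ everywhere. Put $\rho=4C_2\Lambda m/\beta^2$. Apply Theorem 5.1 to $\phi_0,\dots,\phi_N$ with $2Q$ calls, radius $4\rho$ and $\delta=c\min\{1,\sigma/\epsilon\}$. Call the resulting functions $\tilde\phi_i$.

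An $L'$-smooth function whose range has length $\omega$ has gradient norm at most $\sqrt{2L'\omega}$. Lemma D.3(a) therefore gives $\|\nabla\tilde\phi_i\|\le C\sqrt b$ for $i\ge1$.

To allow unbounded queries, let $\Pi(x)=\chi(\|x\|/(2\rho))x$ and define
$$\hat f_i(x)=(\tilde\phi_0+\tilde\phi_i)(\Pi(x))+C_3\int_0^{\|x\|}\min\{(r-\rho)_+,\rho\}\,dr .$$
The map $\Pi$ is the identity for $\|x\|\le2\rho$ and takes values in the ball of radius $4\rho$. Its first two derivatives are $O(1)$ and $O(1/\rho)$. On that ball, $\|\nabla(\tilde\phi_0+\tilde\phi_i)\|\le C\rho$. Hence the $\hat f_i$ are $C$-smooth with bounded gradients. Their average $\hat f$ satisfies
$$\|\nabla\hat f_i-\nabla\hat f\|\le C\sqrt b,\qquad\hat f(0)-\inf\hat f\le C\Lambda(m+\sqrt b).$$
The chain rule turns two oracle calls at $\Pi(x)$ into an unbiased oracle for $\hat f_i$ with error at most $C\delta$.

Suppose (7) fails, and let $x$ be the output. If $\|x\|\ge2\rho$, then $\|\nabla\hat f(x)\|\ge1$ for a large enough constant $C_3$.

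Otherwise $\nabla\hat f(x)=g+\lambda x$, where $g$ is the mean gradient of $\tilde\phi_0+\tilde\phi_i$ and $\lambda\ge0$. Moreover $\lambda=0$ unless $\|x\|\ge\rho$. On the event in Theorem 5.1(ii), Section C.3 and the choice of $C_2$ give
$$\|g\|\ge\beta^2/2,\qquad\langle g,x\rangle\ge-C_2\Lambda m.$$
Adding $\lambda x$ can cancel only the component of $g$ along $-x$. Therefore
$$\|\nabla\hat f(x)\|\ge\|g\|-C_2\Lambda m/\rho\ge\beta^2/4 .$$

Finally, rescale the domain and the values so that gradients are multiplied by $8\epsilon/\beta^2$ and the smoothness bound becomes $L$. The heterogeneity is at most $C\sqrt b\,\epsilon\le\sigma_g$, and the noise is at most $C\delta\epsilon\le\sigma$. The gap is at most
$$C\frac{\epsilon^2}{L}\sqrt b\,(m+\sqrt b)\log N.$$
This is at most $\Delta$ for $m=\lfloor c_1T/(\sqrt b\log N)\rfloor$, if $c_1$ is small and $c_0\le c_1$. Taking $c_0$ small enough makes (1) incompatible with (7). Since $\rho=O(T)$, the dimension is polynomial as claimed. ∎

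## D Supporting Lemmas

**Lemma D.1** (Chains). *The function $F$ is $2$-smooth, the sets $\{\Theta_t\ne0\}$ are disjoint, and $\langle\nabla_tF,a\rangle\le0$ for all $a\in K_t$. Suppose $\|\nabla F(v)\|\le\delta\le1/4$. Then every $\|v_t^-\|\le\delta$, and one of the following holds:*

- *$\|v_p^+\|\ge3\Lambda$;*
- *there is a frontier $t\le p$ such that $\Theta_t\equiv1$ near $v$, $\|v_{\ge t}\|\le\delta$, and $\|v_{t-1}^+\|\ge3\Lambda$ if $t>1$.*

*Proof.* With $r_t=\|v_t^+\|$, we have $\nabla_tF=v_t^--\psi(r_t)v_t^+/r_t$. The two terms are orthogonal and $1$-Lipschitz. Both have nonpositive inner product with $K_t$, by the projection inequality and acuteness respectively. Disjointness holds because $\Theta_t\ne0$ forces $\|v_{\ge t}\|<\Lambda$ and, for $t>1$, $\|v_{t-1}\|>\Lambda$.

If the gradient is at most $\delta$, then each $r_t$ is at most $\delta$ or at least $3\Lambda$. In the first case $\|\nabla_tF\|=\|v_t\|$. Take $t-1$ to be the last index of the second kind, or $t=1$ if there is none. ∎

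**Lemma D.2** (Registers).

*(a) Let $\mathcal J\subseteq[w]$ and $E_s=\operatorname{span}\{g_{s,k}:k\in\mathcal J\}$. If $u_s\in E_s$ for all $s$, then block $s$ of $\nabla P_0(u)$ and of $\nabla P_2(u)$ lies in $E_s$.*

*(b) For small enough $\alpha$, $\|\nabla P(u)-(\bar g,0,\dots,0)\|\le\alpha/100$ implies $\|u_\ell\|\ge3$.*

*Proof.* (a) We first show that $\operatorname{Proj}_{K_s}(v-\theta\mu)\in E_s$ whenever $v\in E_s$ and $\theta\ge0$. Let $z$ be the projection of $v-\theta\mu$ onto the cone of the generators indexed by $\mathcal J$. Write $v-z=\sum_{k\in\mathcal J}a_kg_{s,k}$.

The number $\omega=\langle\mu,g_{s,k}\rangle>0$ does not depend on $k$. Optimality gives
$$a_k+c_s\textstyle\sum_{k'}a_{k'}-\theta\omega\le0\qquad(k\in\mathcal J).$$
Either $\sum_ka_k\le0$ or some $a_k$ is positive. In both cases $c_s\sum_ka_k-\theta\omega\le0$. This is the optimality condition for every remaining generator, so $z$ is also the projection onto $K_s$.

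In particular, $u_s^\pm\in E_s$. The cutoffs have gradients parallel to the blocks themselves, so only $J_s$ remains. Where $\Theta_s^{\rm in}\ne0$, we have $\|u_s\|<1$ and
$$S^{-1}u_s=Su_s-\tfrac32\langle\mu,u_s\rangle\mu,\qquad Su_s\in E_{s-1}.$$
The argument of the projection in $J_s$ thus has the form $v-\theta\mu$, with $v\in E_{s-1}$ and $\theta\ge1/4-3/16$. Its projection $z$ lies in $E_{s-1}$. Finally, $\nabla_{s-1}J_s$ is a combination of $z$ and $u_{s-1}$, and $\nabla_sJ_s=S^{-1}z/8\in E_s$.

(b) The sum $\sum_s\Theta_s^{\rm in}J_s$ has gradient norm at most $C$. For small $\alpha$, both $\|\nabla F^{\rm in}\|$ and $\|u_0-\bar g\|$ are therefore at most $1/20$. If $\|u_\ell\|<3$, Lemma D.1 gives a frontier $s$.

The projection of $\operatorname{sat}(u_{s-1})$ onto $K_{s-1}$ has norm at least $0.65$. For $s=1$ this follows from $\bar g\in K_0$ and $\|\bar g\|\ge1$. For $s>1$ it follows from Lemma D.1. Hence $\|z\|\ge1/3$, and $\nabla_sJ_s=S^{-1}z/8$ is a vector of $K_s$ with norm at least $1/48$. The sign condition in Lemma D.1 gives $\|\nabla_sP\|\ge\alpha/48$, a contradiction. ∎

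**Lemma D.3** (Regularity). *All $\phi_i$ vanish at $0$. The following bounds hold with $C$ independent of $C_1\ge1$ and $\beta\le1$.*

*(a) $\phi_0$ is $C$-smooth, $\nabla\phi_0(0)=0$, and $\phi_0\ge-C\Lambda m$. For $i\ge1$, $\phi_i$ is $(C\sqrt b/\Lambda)$-smooth and $|\phi_i|\le C\sqrt b\,\Lambda$.*

*(b) $\|\nabla_Y(\phi-F)\|\le C\beta$ and $\|\nabla_{X_t^0}\phi-\beta X_t^0/\sqrt b\|\le C\beta$.*

*(c) $\langle\nabla\phi(v),v\rangle\ge-C\Lambda m$.*

*Proof.* The claims at $0$ follow from $P_0(0)=0$, $\nabla P_0(0)=0$ and $V(0)=0$. We next bound the three kinds of terms in $W$ for $y>0$.

For a block $x$ of an inner chain, put $r=\|x^+\|$. The function $y^2\Psi(r/y)$ has $x$-gradient $\min\{r,y,(4y-r)_+\}x^+/r$ and $y$-derivative $2y\Psi(r/y)-r\psi(r/y)$. Both are $O(y)$ and $O(1)$-Lipschitz.

The maps $\Theta_s^{\rm in}(x/y)$ and $\operatorname{sat}(x/y)$ are bounded, with first and second derivatives $O(1/y)$ and $O(1/y^2)$ in $(y,x)$. The same holds for $x_s/y$ where $\Theta_s^{\rm in}\ne0$. Since $\frac12\|\operatorname{Proj}_K\cdot\|^2$ is $1$-smooth, each $y^2(\Theta_s^{\rm in}J_s)(x/y)$ has value $O(y^2)$, gradient $O(y)$ and smoothness $O(1)$.

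For $V$, move along a line and put $a_j^2=\dot y^2+\|\dot x_j\|^2$. Then $\|\dot\nu_j\|\le a_j/y$ and $\|\ddot\nu_j\|\le3a_j^2/y^2$. Since $\dot\nu_j\perp\nu_j$, differentiating distinct sets of factors of $\bigotimes_j\nu_j$ once produces orthogonal tensors. The first and second derivatives of this product therefore have norms at most $(\sum_ja_j^2)^{1/2}/y$ and $5\sum_ja_j^2/y^2$.

Summing these estimates gives
$$|W|\le C\sqrt b\,\ell y^2,\qquad|\partial_yW|\le C\sqrt b\,\ell y,\qquad\|\nabla_xW\|\le C\sqrt\ell\,y .$$
The gradients in $z$ and in the blocks numbered $0$ have norm at most $Cy$. Moreover $W$ is $C$-smooth in the variables $(\sqrt{b\ell}\,y,x,z)$. Its value and gradient tend to zero with $y$, so these properties survive the extension by zero.

Now $\sum_{|h|=t-1}y_h^2=1$, and at most one $\Theta_t$ is nonzero. Where it is nonzero, both $\Theta_t$ and $(y_h)$ have first and second derivatives $O(1/\Lambda)$ and $O(1/\Lambda^2)$ in $Y$. Since $\Lambda\ge\sqrt b\,\ell$, the product and chain rules give the required bounds for $\phi_0$.

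Each client owns at most one token per history. The bilinear form in $(y_h)$ and $X_t^0$ that appears in $\phi_i$ thus has norm $O(\beta\sqrt b)$. Its average over clients is
$$-\frac{\beta}{\sqrt b}\sum_{h,j}y_h\langle\bar g,x_{h,j,0}\rangle,$$
which has norm at most $2\beta$. The cutoff restricts both forms to $\|X_t^0\|\le2\Lambda$. This completes (a) and (b).

For (c), differentiate $\phi(sv)$ at $s=1$. The chain contributes at least $-4\Lambda m$, and the terms $P_2$ contribute nonnegatively. The $y_h$ do not change along the ray, and the cutoffs have derivative $O(1)$. Euler's identity gives
$$\langle\nabla_{x,z}W,(x,z)\rangle=2W-y\,\partial_yW.$$
All remaining contributions are therefore $O(\Lambda)$. ∎

**Lemma D.4** (Information). *Let $\mathcal K$ be closed and $v\in E(\mathcal K)$. Then $\nabla\phi_0(v)\in E(\mathcal K)$. Also $\nabla\phi_i(v)\in E(\mathcal K')$, where $\mathcal K'$ adds to $\mathcal K$ the tokens owned by $i$ at histories reachable from $\mathcal K$.*

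*Proof.* The outer chain and all cutoffs have gradients in $E(\mathcal K)$. Lemma D.2(a) handles the register gradients of $P_0$ and $P_2$. At an unreachable history $h$ we have $y_h=0$ and $x_h=0$, so no gradient arises through $y_h$.

Consider the term $\langle\operatorname{sat}(z_h/y_h),V\rangle$, which is present only for reachable $h$. Its $z_h$-gradient is a combination of $z_h$ and $V$. Both vanish at unreachable children, because $g_{\ell,k}=e_k$. If $(h,j,k)\notin\mathcal K$, varying coordinate $k$ of $x_{h,j,\ell}$ changes $V$ to first order only at steps with $\tau_j=k$. The vector $z_h$ vanishes at those steps.

The only other contribution comes from $\phi_i$. It is a multiple of $y_hg_{0,k}$ for a token $(h,j,k)$ owned by $i$, and $y_h\ne0$ requires $h$ to be reachable. ∎

**Lemma D.5** (Stationarity). *For suitable universal $C_1$ and $\beta$, $\|\nabla\phi\|\le\beta^2$ implies $Y_m\ne0$.*

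*Proof.* By Lemma D.3(b), $\|\nabla F\|\le\delta$ with $\delta=O(\beta)$. Suppose $Y_m=0$, and let $t$ be the frontier from Lemma D.1. Then $\|Y_t\|\le\delta$. Lemma D.3(b) also gives $\|X_t^0\|\le C\sqrt b<\Lambda$ for large $C_1$. Both cutoffs at level $t$ therefore equal $1$ nearby.

For $|h|=t-1$ with $y_h>0$, put $u_{h,j}=x_{h,j}/y_h$. The term of $W$ containing $V$ has $x_h$-gradient at most $\sqrt2\|z_h\|$. The bound on $\nabla_X\phi$ thus implies
$$\sum_{h:\,y_h>0}\frac{y_h^2}{b}\sum_j\big\|\nabla P(u_{h,j})-(\bar g,0,\dots,0)\big\|^2\le(\beta+2\delta)^2.\tag{8}$$
Call $h$ *good* if all of the following hold:

- $y_h>0$;
- $\|z_h\|\le y_h/10$;
- at least $9b/10$ of the registers $u_{h,j}$ have a last block of norm at least $3$.

Give history $h$ the mass $y_h^2$. The three conditions successively exclude mass at most $\delta^2$, $100\delta^2$ and $10^5(\beta+2\delta)^2/\alpha^2$. The last bound uses (8) and Lemma D.2(b). For small $\beta$, good histories therefore have mass at least $1/2$.

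Fix a good $h$, and draw independent entries $\tau_j$ with probabilities $\nu_j(\cdot)^2$. The expected number of zeros is at most $b/5$. With probability at least $3/5$, at least $b/2$ entries are nonzero. Because $V$ contains both signs, its positive part has squared norm at least $3/5$. Also $\|V\|\le\sqrt2$.

The Jacobian of $\operatorname{sat}$ at $z_h/y_h$ is within $0.015$ of the identity. Hence the positive part of $-\nabla_zW$ has norm at least $y_h/2$. Every coordinate of $\nabla_tF$ is nonpositive, so it cannot cancel this contribution to $\nabla\phi$. Summing over good histories gives
$$\|\nabla_{Y_t}\phi\|\ge\frac{\beta}{2\sqrt2}>\beta^2,$$
a contradiction. ∎
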